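\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}

\title{Apollonian Crystallization of Optimal Convex Shapes\\ of Nearly Full Volume in a Three-Dimensional Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex subsets of the unit ball of $\R^3$ which have the largest surface area for a given volume, when the missing volume $v$ tends to $0$. We prove that, after magnification around most points of the sphere, they converge to a single pattern: the ball is cut by planes along the circles of the hexagonal packing, with every interstice filled by its Apollonian packing. The largest area is $4\pi-v-\gamma v^2+o(v^2)$, where $\gamma$ is given by the sums of the fourth and sixth powers of the Apollonian radii. The main step is an extremal property of independent interest: among all packings of disks between three mutually tangent circles, the Apollonian packing is the unique maximizer of the sum of the fourth powers of the radii. It is obtained from a maximum principle in hyperbolic space.
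\end{abstract}

\section{Introduction}

This paper is concerned with the geometry of solutions to problems of the form
\begin{equation}\label{e:gen}
\min\big\{R(E(\Om),|\Om|)-P(\Om),\ \ \Om\subset\R^N \text{ convex},\ \partial\Om\subset\{a\le|x|\le b\}\big\},
\end{equation}
where $P$ is the perimeter, $|\Om|$ the volume, $E$ an energy and $R$ a smooth function. In the plane, their free boundary is polygonal \cite{LN,LNP1}. In higher dimension, Lamboley, Novruzi and Pierre \cite{LNP2} proved, for interior elliptic energies, that the two-sided linear perturbations of the gauge of a solution which preserve the constraints form a finite-dimensional space. In particular the Gauss curvature vanishes on smooth free parts; see also \cite{BFL}. These results exclude many shapes, but they do not say which shapes occur.

We consider the simplest instance of \eqref{e:gen}, namely $R=\lambda|\Om|$ and $b=1$, and the associated reverse isoperimetric problem in the unit ball $B\subset\R^3$:
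\begin{equation}\label{e:Pv}
P_{\max}(v)=\max\big\{P(K),\ \ K\subset\overline B \text{ closed and convex},\ |B\setminus K|=v\big\}.
\end{equation}
The planar problem, which goes back to Favard, was solved by Bianchini and Henrot \cite{BH}; near the disk its solutions are inscribed polygons. By analogy one could expect inscribed polytopes with many triangular faces in $\R^3$. We show that the answer is different, and we identify it as $v\to0$. The results are the following.

\begin{itemize}
\item The {\bf Apollonian packing} of a curvilinear triangle is the only packing of disks in that triangle which maximizes $\sum r^4$. Equivalently, it maximizes the torsional rigidity of the union of the disks.
\item The hexagonal packing, with its interstices filled in the Apollonian way, solves a packing problem in the whole plane in which {\bf all radii are free}. Almost optimal packings are close to it at most points.
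\item This packing is the {\bf local limit of the solutions of \eqref{e:Pv}} as $v\to0$, and it gives the exact second order term of $P_{\max}(v)$. The same limit describes the minimizers of $\lambda|K|-P(K)$ as $\lambda$ decreases to $1$, the value at which the ball ceases to be optimal.
\end{itemize}

Hexagonal patterns are classical for congruent disks and for best approximating polytopes \cite{FT,Gr}. In Section \ref{s:plane} we borrow the device of enlarging the disks from the proof of Thue's theorem presented in \cite{Ha}. The difficulty here is that neither the number nor the size of the faces is prescribed, so that infinitely many scales have to be optimized together. Extremal properties of greedy packings have been conjectured for the exponent of convergence \cite{Me}, and for the area in connection with Malfatti's problem \cite{ABB}. We do not address these conjectures, and we have not found the inequality for fourth powers in the literature. The way we use the signs of mixed derivatives is modelled on Slepian's comparison lemma \cite{Sl}.

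The results are stated in Section \ref{s:main}. Section \ref{s:apo} treats one interstice and Section \ref{s:plane} the whole plane. The last section contains the application to convex bodies.

\section{Main results}\label{s:main}

\subsection{Optimal packings}

A \emph{packing} is a family of disjoint open disks. Three mutually externally tangent disks enclose a bounded \emph{interstice} $T$. If their curvatures are $k_1,k_2,k_3$, the disk inscribed in $T$ has curvature
\begin{equation}\label{e:desc}
k_1+k_2+k_3+2\sqrt{k_1k_2+k_2k_3+k_3k_1}.
\end{equation}
Repeating the construction in each new interstice gives the Apollonian packing $\cA_T$, which covers almost all of $T$ \cite{KS}.

\begin{theorem}\label{th:apo}
Let $T$ be the interstice of three mutually externally tangent disks of radii at most $\rho$. For a packing $\cP$ contained in $T$, set $\delta_n=\sum_{\cA_T}r^n-\sum_{\cP}r^n$, where $r$ denotes the radius. Then
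\[
0\le\delta_6\le\rho^2\,\delta_4,
\]
and $\delta_4=0$ only if $\cP=\cA_T$.
\end{theorem}

Let $\cH$ be the hexagonal packing of unit disks, together with the Apollonian packings of all its interstices. If $T_1$ is one of these interstices, we set
\[
\zeta_n=1+2\sum_{\cA_{T_1}}r^n,\qquad \phi(r)=\frac{2r^4}{\zeta_4}-\frac{r^6}{\zeta_6}.
\]
A period cell of $\cH$ has area $2\sqrt3$, and the sum of $\phi(r)$ over a cell is $1$. To a packing $\cP$ we associate the function $w_\cP$ which equals $\frac12(r^2-|z-c|^2)$ on each disk $B(c,r)\in\cP$ and $0$ elsewhere. The local distance of a function $w$ to the pattern $\cH$ is
\[
d_R(w)=\min\Big\{1,\ \inf_{I}\|w-w_\cH\circ I\|_{L^1(B(0,R))}\Big\},
\]
where $I$ runs over the isometries of the plane.

\begin{theorem}\label{th:plane}
Let $\cP$ be a packing, and $U\subset\R^2$ a bounded measurable set containing the $1$-neighborhood of each of its disks.
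\begin{itemize}
\item[i)] We have $2\sqrt3\sum_\cP\phi(r)\le|U|$.
\item[ii)] If the ratio of the two sides tends to $1$ along a sequence of such pairs $(\cP,U)$, then $|U|^{-1}\int_U d_R\big(w_\cP(z+\cdot)\big)dz\to0$ for every $R>0$.
\end{itemize}
\end{theorem}

\subsection{Optimal convex shapes}

Let $r_K:\S^2\to(0,1]$ be the radial function of a convex body $K\subset\overline B$ containing $0$ in its interior, and let $\exp_\theta$ be the exponential map of $\S^2$ at $\theta$.

\begin{theorem}\label{th:shape}
Set $\displaystyle\gamma=\frac{\zeta_6}{\sqrt3\,\pi^2\zeta_4^2}=0.0583\ldots$ and $\displaystyle\ell^2=\frac{2\sqrt3\,v}{\pi^2\zeta_4}$. As $v\to0$, the following holds.
\begin{itemize}
\item[i)] $P_{\max}(v)=4\pi-v-\gamma v^2+o(v^2)$.
\item[ii)] Let $K_v$ be admissible in \eqref{e:Pv} with $P(K_v)\ge P_{\max}(v)-o(v^2)$, for instance any maximizer. Set $w_{v,\theta}(z)=\ell^{-2}\big(1-r_{K_v}(\exp_\theta(\ell z))\big)$. Then, for every $R>0$,
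\[
\int_{\S^2}d_R(w_{v,\theta})\,d\theta\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:lambda}
Consider the minimization of $\lambda|K|-P(K)$ among convex bodies $K\subset\overline B\subset\R^3$. The ball is a minimizer if and only if $\lambda\le1$, and it is then the only one. For $\lambda>1$ close to $1$, minimizers exist. As $\lambda\downarrow1$ they satisfy $|B\setminus K|\sim(\lambda-1)/(2\gamma)$, and ii) of Theorem \ref{th:shape} applies to them.
\end{corollary}

\begin{remark}
The zero set of $w_\cH$, where the limit pattern touches the sphere, is a union of Apollonian gaskets, of dimension $1.3056\ldots$ \cite{Mc}. The convergence in ii) is local and on average. It allows defects and changes of orientation, and we do not determine the maximizers for a fixed $v>0$. A fixed inner radius $a<1$ in \eqref{e:gen} is inactive in this regime. We do not treat functionals containing an energy $E$.
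\end{remark}

In the proofs, decimal constants are rounded in the safe direction.

\section{Extremality of the Apollonian packing}\label{s:apo}

\subsection{Description of the method}

Let $\HH=\{p=(z,h),\ z=(x,y)\in\R^2,\ h>0\}$ be hyperbolic space; $\nabla$ and $\Delta$ refer to its metric. In this section disks are taken on the Riemann sphere. Seen from $p$, a disk $D$ is a spherical cap of angular radius $\theta_D(p)$, and we set $s_D=\cot\theta_D$. This is the hyperbolic sine of the signed distance to the plane spanned by $\partial D$. For $D=B(c,r)$,
\[
s_D(z,h)=\frac{|z-c|^2+h^2-r^2}{2rh}.
\]
Since $s_D$ is a linear function in the hyperboloid model, we have
\begin{equation}\label{e:G}
\nabla^2s_D=s_D\,{\rm Id},\qquad \nabla s_D\cdot\nabla s_{D'}=s_Ds_{D'}+G_{DD'},
\end{equation}
with constants $G_{DD}=1$ and $G_{DD'}\le-1$ for disjoint disks. Equality holds for tangent disks.

For a packing $\cP$, set $E_\cP[f]=\sum_{D\in\cP}f(s_D)$. By \eqref{e:G}, $\Delta E_\cP[f]=E_\cP[Lf]$, where $Lf=(1+s^2)f''+3sf'$. We only use $f\in\{f_4,f_6,f_*\}$, where
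\[
f_n(\sinh d)=\frac{e^{-(n-1)d}}{\cosh d},\qquad Lf_n=n(n-2)f_n,\qquad f_*=f_4-\tfrac17f_6 .
\]
Disjoint caps satisfy
\begin{equation}\label{e:area}
\sum_{D\in\cP}(1-\cos\theta_D)\le2 .
\end{equation}
So the series converge locally with all their derivatives, and $E_\cP[f]-f(\min_Ds_D)$ is bounded. As $h\to\infty$ we have $h^nf_n(s_D)\to2r^n$, which is the link with Theorem \ref{th:apo}.

For an Apollonian packing, $E[f_n]$ is a function of the three smallest values of $s_D$. We evaluate this function at the three smallest values for an arbitrary packing. If its mixed derivatives are nonnegative, the inequality $G_{DD'}\le-1$ makes the result a supersolution. A truncation is needed where the nearest disks change. Most of the work consists in proving the required signs.

\subsection{Three and four disks}

Let $\cA$ be the Apollonian packing of the sphere generated by three mutually tangent disks $A_1,A_2,A_3$. Recall that any ordered tangent triple of $\cA$ is mapped to any other by a M\"obius symmetry of $\cA$ \cite{GLMWY}. We use the model $A_1=\{y>1\}$, $A_2=\{y<-1\}$, $A_3=B(0,1)$. There $\cA$ is symmetric about the lines $x=0$ and $x=1$, and the functions $s_i=s_{A_i}$ are
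\[
s_1=\frac{1-y}h,\quad s_2=\frac{1+y}h,\quad s_3=\frac{x^2+y^2+h^2-1}{2h},\qquad
e_2:=s_1s_2+s_2s_3+s_3s_1=1+\frac{x^2}{h^2}.
\]
Being even in $x$, the function $\Psi=E_\cA[f]$ can be written $\Psi_3(s_1,s_2,s_3)$. Here $\Psi_3$ is smooth and symmetric on $\{s_1+s_2>0,\ e_2\ge1\}$, and it does not depend on the tangent triple chosen in $\cA$. Set
\[
\sigma_0=\frac1{\sqrt2},\qquad \sigma_1(s_1)=\frac2{\sqrt3}\sqrt{1+s_1^2}-s_1,\qquad
\sigma_2(s_1,s_2)=\frac{4+(s_2-s_1)^2}{4(s_1+s_2)} .
\]
The inequality $s_3\le\sigma_2(s_1,s_2)$ means $|x|\le1$. A computation shows that, for $k=1,2$,
\begin{equation}\label{e:equiv}
s_k-\sigma_{k-1}(s_1,\dots,s_{k-1})\ \text{ and }\ s_k-\sigma_k(s_1,\dots,s_k)\ \text{ have the same sign.}
\end{equation}
Let $\cV_k$ be the set of $k$-tuples whose increasing rearrangement satisfies $s_k\le\sigma_{k-1}$, with $s_1+s_2>0$ if $k\ge2$, and $e_2\ge1$ if $k=3$. Equality $s_k=\sigma_{k-1}$ defines the \emph{walls} of $\cV_k$. Define successively
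\[
\Psi_{k-1}(s_1,\dots,s_{k-1})=\Psi_k(s_1,\dots,s_{k-1},\sigma_{k-1}),\qquad k=3,2,1 .
\]
Then
\begin{equation}\label{e:neumann}
\partial_k\Psi_k=0\quad\text{and}\quad\partial_j\Psi_k=\partial_j\Psi_{k-1}\ \ (j<k)\qquad\text{when } s_k=\sigma_{k-1}.
\end{equation}
For $k=3$ this is the symmetry about $x=1$. The other cases follow from \eqref{e:equiv} and the symmetry of $\Psi_3$.

\begin{lemma}\label{l:geom}
Fix $p\in\HH$.
\begin{itemize}
\item[i)] Let $S$ be inscribed in an interstice $T$ of $A_1,A_2,A_3$. If $s_S\ge\max_is_{A_i}$, then $s_D>s_S$ for every disk $D\subset T$ other than $S$.
\item[ii)] The three smallest values of $s_D$, $D\in\cA$, form a point of $\cV_3$ at which $\Psi_3=\Psi(p)$.
\item[iii)] Let $s_1\le\dots\le s_4$ be the values of $s_D$ for four disjoint disks. Then $s_1+s_2>0$ and $e_2\ge1$. If $(s_1,s_2)\in\cV_2$, then $s_3+s_4\ge2\sigma_2(s_1,s_2)$.
\end{itemize}
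\end{lemma}

\begin{proof}
i) Enlarging $D$ decreases $s_D$ strictly, so we may assume that $D$ touches two of the three disks, say $A_1$ and $A_2$. In the model, $S$ and $D$ are unit disks centered at $(2,0)$ and $(\xi,0)$ with $\xi\ge2$. The assumption gives $x\le1$, whence the claim.

ii) Choose a tangent triple of $\cA$ minimizing $s_1+s_2+s_3$. Both its inscribed disks satisfy the assumption of i).

iii) Three disjoint caps satisfy $\theta_1+\theta_2+\theta_3\le\pi$, which gives the first assertion. Set $m=s_1+s_2$, $d=s_2-s_1$ and
\[
\mu=\big(\sigma_2+\tfrac d2,\ \sigma_2-\tfrac d2,\ \tfrac m2,\ \tfrac m2\big).
\]
These numbers are positive, $(\sum\mu_i)^2-2\sum\mu_i^2=4$, and $\mu\cdot(s_1,s_2,\sigma_2,\sigma_2)=2$. With $\mu$ frozen, \eqref{e:G} shows that $u=\sum\mu_is_{D_i}$ satisfies $0\le|\nabla u|^2\le u^2-4$ on $\HH$. It is positive near a boundary point outside the four closed disks. Hence $u\ge2$ everywhere, and $u(p)\ge2$ is the claim.
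\end{proof}

\subsection{Signs on the walls}

Set $c(s)=(1+s^2)^3f''(s)$ and $\omega=1+s/\sqrt{1+s^2}$. For $f_4$ and $f_6$ respectively,
\[
c=3\omega^{-1}+3\omega^{-2}+2\omega^{-3},\qquad c=-3\omega^{-1}-3\omega^{-2}+6\omega^{-3}+24\omega^{-4}.
\]
Thus $c$ is positive and nonincreasing on $[0,\infty)$ for each of $f_4,f_6,f_*$. It follows that, for $s>0$,
\begin{equation}\label{e:f'}
0\le-f'(s)\le c(s)\int_s^\infty\frac{dt}{(1+t^2)^3}\le\Big(\frac s5+\frac6{35s}\Big)f''(s).
\end{equation}
The last inequality is checked by dividing by $c(s)$ and differentiating.

\begin{lemma}\label{l:wall}
For $f\in\{f_4,f_6,f_*\}$ we have $\partial_1\partial_2\Psi_2\ge0$ on $\cV_2$.
\end{lemma}

\begin{proof}
{\it Step 1.} Translate the model so that the wall $x=1$ becomes $x=0$, and set $q=y^2+h^2$. Then $\sigma_2=q/(2h)$, and $\cV_2$ is given by $|y|\le q/2-1$. For a disk $D=B((\xi,\eta),r)$ of $\cA$ in the strip, set
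\[
b=\xi^2+\eta^2-r^2\ge0,\qquad Q=2rh\,s_D=q+b-2y\eta .
\]
Since $|y|\le\min(q/2-1,\sqrt q)$, we have $Q\ge q/4$. The \emph{unit} disks have $\eta=0$ and $b=4j(j+1)$, each $j\ge0$ occurring twice. We call the others \emph{small}. In each period two of them have radius $1/4$ and the rest have radius at most $1/9$. Their total area is $4-\pi$, so $\sum r^4\le0.01$ over the small disks of a period. In all cases $s_D\ge\sigma_2$.

We differentiate $rs_D=\sigma_2+\frac b4(s_1+s_2)-\frac\eta2(s_2-s_1)$ and use \eqref{e:f'}. This gives
\[
\partial_1\partial_2\Psi_2\ge4h^6\sum_Dc(s_D)\,t_D,\qquad t_D=\frac{r^4B_D}{(Q^2+4r^2h^2)^3},
\]
\[
B_D=(q-b)^2-4(y-\eta)^2-(q-1)\big(0.4\,Q+1.4\,r^2h^2/Q\big).
\]
We show that some positive terms $t_D$ outweigh all the negative ones, and that the former have smaller $s_D$ than the latter. Since $c$ is nonincreasing, this will prove the lemma.

{\it Step 2.} For unit disks,
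\begin{equation}\label{e:unit}
B_D\ge(q-b)^2-3.6q-0.4qQ\ge q\,(2.04q-3.6-1.6Q),
\end{equation}
where we used $(q-b)^2\ge1.2q(q-b)-0.36q^2$. For small disks we also use $(y-\eta)^2\le Q+r^2-h^2$, $Q\ge q/4$ and $q-b\ge2q-2|y|-Q$. We get
\begin{equation}\label{e:small}
B_D\ge2.04q^2-2.4q|y|+3.6h^2-0.25-(1.6q+3.6)Q .
\end{equation}
Along an orbit $\xi\in\xi_0+2\Z$ we have $Q=Q_0+\xi^2$ with $Q_0>0$, and for any $Q_1>0$,
\begin{equation}\label{e:orbit}
\sum_\xi\frac{(Q-Q_1)_+}{Q^6}\le\big(0.134+0.051\sqrt{Q_1}\big)Q_1^{-5}.
\end{equation}
Indeed, the summand is unimodal on each half-line, so the sum is at most twice its maximum plus its integral over $(0,\infty)$. The maximum is at most $0.067Q_1^{-5}$. The integral increases with $Q_0$ for $Q_0\le Q_1$, and equals $\frac{35\pi}{256}Q_0^{-9/2}(1-0.9\,Q_1/Q_0)$ for $Q_0\ge Q_1$.

The two unit disks with $j=0$ contribute
\[
M=2\,\frac{0.6q^2-3.6q+(2.6+1.4/q)h^2}{(q^2+4h^2)^3}.
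\]
Where positive, this is quasi-concave in $h^2$. So it suffices to bound it at the ends of the range of $h^2$.

{\it Step 3: $2\le q\le7.5$.} Here $2q-1-q^2/4\le h^2\le q$. At these two ends the numerator of $M/2$ is at least $0.87q$ and $0.42q^2$. Therefore
\[
q^2M\ge\min\big\{1.74\,(8-4/q)^{-3},\ 0.84\,q(q+4)^{-3}\big\}\ge0.0041 .
\]
By \eqref{e:unit}, only $j=1$ can give negative unit terms. Their total size is at most $19.6\,q(q+8)^{-6}\le0.0006\,q^{-2}$. By \eqref{e:small}, small disks satisfy
\[
B_D\ge-0.06q^2+9.6q-3.85-(1.6q+3.6)Q\ge-(1.6q+3.6)(Q-1.5\sqrt q).
\]
By \eqref{e:orbit}, their negative terms have total size at most $0.0018\,q^{-2}$. So $M$ dominates.

{\it Step 4: $q\ge7.5$.} Using $0\le h^2\le q$ we get
\[
q^4M\ge2\min\big\{0.6-3.6/q,\ (0.6-1/q)(1+4/q)^{-3}\big\},
\]
which increases with $q$. The table gives bounds multiplied by $q^4$. The negative parts are estimated by \eqref{e:unit}--\eqref{e:orbit}, with the value of $Q_1/q$ shown in brackets.
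\[
\begin{array}{c|c|c|c}
q&\text{positive terms}&\text{negative, unit}&\text{negative, small}\\\hline
[7.5,12]&0.24&0.12&0.11\ \ [0.55]\\
{[12,18]}&0.43&0.38\ \ [1.0875]&0.04\ \ [0.7]\\
{[18,64]}&0.59&0.11+0.044\sqrt q\ \ [1.15]&0.02+0.005\sqrt q\ \ [0.7]\\
{[64,\infty)}&0.26+0.058\sqrt q&0.11+0.044\sqrt q\ \ [1.15]&0.02+0.005\sqrt q\ \ [0.7]
\end{array}
\]
Two entries are obtained differently. In the first row only $j=1,2$ can give negative unit terms. They satisfy $-q^4t_D\le(0.48+0.4u)u^{-6}$, where $u=Q/q$ is at least $5/3$ and $3$ respectively. In the last row $q^4M\ge0.97$, and we add the unit disks with $j\ge1$ and $b\le q/16$. There are at least $\sqrt q/4-3$ of them, and each has $q^4t_D\ge0.235$ by \eqref{e:unit}. They satisfy $s_D\le\frac{17}{16}\sigma_2$, whereas the negative terms of this row have $s_D\ge1.15\,\sigma_2$. In each row the positive terms dominate.
\end{proof}

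\begin{lemma}\label{l:axis}
We have $\Psi_1'\le0$ on $(-\infty,\sigma_0]$ for $f_4$ and $f_6$, and on $[0,\sigma_0]$ for $f_*$. For $f_4$, $\Psi_1'(0)\le-1$.
\end{lemma}

\begin{proof}
The function $d\mapsto\Psi_1(\sinh d)$ is the restriction of $\Psi$ to a geodesic orthogonal to the plane of $A_1$, parametrized by arclength. By \eqref{e:neumann} its derivative vanishes at $d_0={\rm arsinh}\,\sigma_0<0.66$. We show that it is convex for $d\le d_0$ in the stated ranges. Set $c_0=c(\sigma_0)\le3.7$.

For $D\ne A_1$ we have $s_D\ge\sigma_0$, that is $\cos\theta_D\ge1/\sqrt3$. By \eqref{e:G} and \eqref{e:f'},
\[
\frac{{\rm d}^2}{{\rm d}d^2}f(s_D)\ge s_Df'(s_D)\ge-\frac{c_0}5\sin^4\theta_D\ge-\frac{1.052\,c_0}5(1-\cos\theta_D).
\]
By \eqref{e:area} and $\cos\theta_{A_1}\le1/\sqrt3$, these terms add up to at least $-0.332\,c_0\ge-1.23$.

The term of $A_1$ is $(1+s^2)f''+sf'$. For $0\le s\le\sigma_0$ it is at least $\frac45c_0(1+s^2)^{-2}\ge0.355\,c_0$. For $s\le0$ and $f=f_n$ it equals $f_n\cdot\big((n-1+\tanh d)^2-\cosh^{-2}d\big)\ge3$. This proves convexity. Finally, for $f_4$, integration over $[0,d_0]$ gives $-\Psi_1'(0)\ge3-0.41-1.23\,d_0>1$.
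\end{proof}

\subsection{Signs in the interior}

\begin{proposition}\label{p:signs}
Let $f\in\{f_4,f_6,f_*\}$ and $k\in\{1,2,3\}$. On $\cV_k$ we have $\partial_i\partial_j\Psi_k\ge0$ for $i\ne j$, and $\partial_i\Psi_k\le0$ wherever $s_i\ge0$.
\end{proposition}

\begin{proof}
{\it Step 1: behavior at infinity.} Where $s_3$ is the largest coordinate, $\cV_3$ is contained in the region $|x|\le1$, $(|y|-1)^2+h^2\ge3$ of the model. Set $\varrho^2=y^2+h^2$. In this region, $2rh\,s_D$ is comparable to $\varrho^2+(x-\xi)^2$ for each disk of the strip. Moreover $s^4f(s)$ is a smooth function of $s^{-2}\in[0,\infty)$. Termwise differentiation gives
\[
\Psi-f(s_1)-f(s_2)=h^4\,\Xi,\qquad|\partial^\alpha_{x,y,h}\Xi|\le C_\alpha\varrho^{-7-|\alpha|}.
\]
As $\Xi$ is even in $x$, each derivative in $X=x^2$ gains a factor $\varrho^{-2}$. We have
\[
\partial_3=2h\,\partial_X,\qquad
\partial_{1,2}=-\tfrac h2\Big(h\partial_h+(y\pm1)\partial_y-\big((y\pm1)^2+h^2-X\big)\partial_X\Big).
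\]
So the first and second $s$-derivatives of $h^4\Xi$ are $O(h^5\varrho^{-7})$ and $O(h^6\varrho^{-7})$. They tend to $0$ as $h\to0$ or $\varrho\to\infty$, that is, at infinity in $\cV_3$.

{\it Step 2: $k=2$.} Fix $s_2$. By Lemma \ref{l:wall}, $\partial_2\Psi_2$ is nondecreasing in $s_1$. Increase $s_1$ until a wall is reached. There $\partial_2\Psi_2$ equals $0$ or $\Psi_1'(s_2)$, by \eqref{e:neumann}. As $s_1\downarrow-s_2$, it tends to $f'(s_2)$ by Step 1. With Lemma \ref{l:axis} we obtain
\begin{equation}\label{e:k2}
f'(s_2)\le\partial_2\Psi_2\le0\quad\text{on }\cV_2\qquad(\text{assuming } s_2\ge0 \text{ if } f=f_*).
\end{equation}

{\it Step 3: a maximum principle.} On functions of $(s_1,s_2,s_3)$, \eqref{e:G} gives
\[
\Delta=\sum_{i,j}(s_is_j+G_{A_iA_j})\partial_i\partial_j+3Y,\qquad Y=\sum_is_i\partial_i .
\]
For $f=f_n$ and $\mu=n(n-2)$, differentiating $\Delta\Psi_3=\mu\Psi_3$ yields
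\begin{equation}\label{e:pde}
(\Delta+2Y-\mu+3)\,\partial_3\Psi_3=0,\qquad(\Delta+4Y-\mu+8)\,\partial_1\partial_2\Psi_3=0 .
\end{equation}
Let $\cV$ be $\cV_3$ or $\cV_3\cap\{s_3\ge0\}$, viewed as a subset of $\HH$. Suppose that $u(s_1,s_2,s_3)$ is smooth and $(\Delta+2jY-\mu')u\le0$ in $\cV$, with $j\in\{1,2\}$ and $\mu'\ge0$. Suppose also that $u\ge0$ on $\partial\cV$ and $\liminf u\ge0$ at infinity. Then $u\ge0$.

Indeed, $(1+s_1^2)^{-1}$ is a strict supersolution. After adding a small multiple of it, a negative infimum would be attained at an interior point. There $\Delta u\ge0$. If $e_2>1$, then $Yu=0$. If $e_2=1$, then $Yu\ge0$, because $Y$ points into $\{e_2\ge1\}$. This is a contradiction.

{\it Step 4: $f=f_4$ and $f=f_6$.} By \eqref{e:neumann} and \eqref{e:k2}, the inequalities
\begin{equation}\label{e:k3}
f'(s_3)\le\partial_3\Psi_3\le0
\end{equation}
hold on all the walls of $\cV_3$. The function $f'(s_3)$ also solves the first equation in \eqref{e:pde}. By Steps 1 and 3, \eqref{e:k3} holds in $\cV_3$.

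On the wall $s_3=\sigma_2$ we therefore have $\partial_3^2\Psi_3\ge0$. The numbers $p_i=-\partial_i\sigma_2=(\sigma_2\pm\frac12(s_2-s_1))/(s_1+s_2)$ are positive there. Differentiating \eqref{e:neumann} along the wall gives
\begin{equation}\label{e:wallmixed}
\partial_i\partial_3\Psi_3=p_i\,\partial_3^2\Psi_3\quad(i=1,2),\qquad
\partial_1\partial_2\Psi_3=\partial_1\partial_2\Psi_2+p_1p_2\,\partial_3^2\Psi_3 .
\end{equation}
So, by Lemma \ref{l:wall} and symmetry, all mixed derivatives are nonnegative on all walls. By Steps 1 and 3 they are nonnegative in $\cV_3$.

{\it Step 5: $f=f_*$.} Consider a point of $\cV_3$ with $s_3=0$, which is then its smallest coordinate. Increase the largest coordinate up to a wall of $\cV_3$, and then the middle one up to a wall of $\cV_2$. By the signs of the mixed derivatives, $\partial_3\Psi_3\le\Psi_1'(0)\le-1$ for $f_4$. For $f_6$, \eqref{e:k3} gives $\partial_3\Psi_3\ge f_6'(0)=-5$. Hence $\partial_3\Psi_3<0$ on $\{s_3=0\}$ for $f_*$.

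By \eqref{e:pde} and Step 4 for $f_6$, the functions $-\partial_3\Psi_3$ and $\partial_1\partial_2\Psi_3$ associated with $f_*$ are supersolutions of the equations \eqref{e:pde} with $\mu=8$. Step 3 gives $\partial_3\Psi_3\le0$ in $\cV_3\cap\{s_3\ge0\}$. Since $s_3>0$ on the wall $s_3=\sigma_2$, we conclude with \eqref{e:wallmixed} as before.
\end{proof}

\subsection{Proof of Theorem \ref{th:apo}}

Let $\cA$ be generated by the three given disks. We complete $\cP$ by the disks of $\cA$ which are not in $T$.

{\it Step 1: the comparison function.} At $p\in\HH$, let $s_1\le s_2\le\cdots$ be the values of $s_D$, $D\in\cP$. Let $k=k(p)\in\{0,1,2,3\}$ be the largest integer such that $s_j<\sigma_{j-1}(s_1,\dots,s_{j-1})$ for all $j\le k$. Set
\[
F[f](p)=\Psi_k(s_1,\dots,s_k).
\]
This is well defined by iii) of Lemma \ref{l:geom}. If $k\ge1$, then $s_k<s_{k+1}$. This follows from \eqref{e:equiv} for $k=1,2$, and from iii) of Lemma \ref{l:geom} for $k=3$. So the set of the $k$ nearest disks is constant near $p$.

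Near $p$, the function $F$ is selected among finitely many smooth functions $\Psi_{k'}(s_{D_1},\dots,s_{D_{k'}})$ with $k'\ge k$. If one of them is selected at points tending to $p$, then by \eqref{e:equiv} we have $s_j=\sigma_{j-1}$ at $p$ for $k<j\le k'$. By \eqref{e:neumann} it has the same value and gradient at $p$ as $\Psi_k(s_{D_1},\dots,s_{D_k})$. Hence $F$ is $C^1$. Its gradient is a continuous selection of finitely many smooth fields, so $F\in C^{1,1}_{\rm loc}$. Almost everywhere, $\Delta F$ is the Laplacian of the selected function.

{\it Step 2: it is a supersolution.} Complete $(s_1,\dots,s_k)$ to a triple $t\in\cV_3$ by $t_j=\sigma_{j-1}(t_1,\dots,t_{j-1})$ for $j>k$. Let $\bar p\in\HH$ satisfy $s_{A_i}(\bar p)=t_i$, so that $F(p)=\Psi(\bar p)$. By Lemma \ref{l:geom} and the monotonicity in Proposition \ref{p:signs}, the function $\Psi-\Psi_k(s_{A_1},\dots,s_{A_k})$ is nonnegative near $\bar p$, and it vanishes at $\bar p$. Its Laplacian at $\bar p$ is thus nonnegative. By the chain rule and \eqref{e:G}, for almost every $p$,
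\[
\Delta F(p)\le\Delta\Psi(\bar p)+2\sum_{i<j\le k}(G_{D_iD_j}+1)\,\partial_i\partial_j\Psi_k\le\Delta\Psi(\bar p).
\]
The quantity $\Delta\Psi(\bar p)-\Delta F(p)$ is linear in $f$. For $f=f_n$ it equals
\[
\Theta_n:=\big(n(n-2)-\Delta\big)W_n,\qquad\text{where } W_n=F[f_n]-E_\cP[f_n].
\]
Taking $f=f_6$ and $f=f_*$, we obtain
\begin{equation}\label{e:Theta}
0\le\Theta_6\le7\,\Theta_4 .
\end{equation}

{\it Step 3: a formula for $\delta_n$.} Let $S$ be the disk inscribed in $T$. The set $\{s_S\le s_{A_i}\}$ is a Euclidean half-ball of radius $2/(k_S-k_i)$, where $k_S$ and $k_i$ are the curvatures. By \eqref{e:desc} this radius is at most $\rho/(1+\sqrt3)$. Outside these three half-balls, i) of Lemma \ref{l:geom} shows that no disk in $T$ is among the three nearest. There $F=\Psi$, so that $W_n=E_\cA[f_n]-E_\cP[f_n]$ and $\Theta_n=0$.

The function $W_n$ is bounded and $n(n-2)>0$. So $W_n$ is the integral of $\Theta_n$ against the Green function $e^{-(n-1)d}/(4\pi\sinh d)$, where $d$ is the hyperbolic distance. We evaluate it at $(0,H)$, multiply by $H^n$ and let $H\to\infty$. On the support of $\Theta_n$ we have $He^{-d}/h\to1$ uniformly. This gives
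\[
\delta_n=\frac1{4\pi}\int_\HH h^n\,\Theta_n\,d{\rm vol}.
\]
Since $7h^2\le\rho^2$ on the support, \eqref{e:Theta} yields $0\le\delta_6\le\rho^2\delta_4$.

{\it Step 4: equality.} Assume $S\notin\cP$. At the point where $s_{A_1}=s_{A_2}=s_{A_3}=s_S=\sigma_0$, Lemma \ref{l:geom} gives $s_D>\sigma_0$ for all other disks of $\cP$. The three functions $s_{A_i}$ are local coordinates there. So $k(p)=0$ on a nonempty open set, on which $\Theta_4=8\Psi_0>0$. Hence $\delta_4=0$ forces $S\in\cP$.

The deficits $\delta_4$ of the three new interstices are then nonnegative with sum $0$. By induction $\cA_T\subset\cP$, and no further disk fits in $T$.\qed

\section{Crystallization in the plane}\label{s:plane}

Let $V(\rho_1,\rho_2,\rho_3)$ be the sum of $\phi(r)$ over $\cA_T$ when the disks bounding $T$ have radii $\rho_i$. Set $a(\rho)=V(\rho,\rho,\rho)$. By the definition of $\zeta_n$,
\[
\Phi(\rho):=\phi(\rho)+2a(\rho)=2\rho^4-\rho^6 .
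\]
In $\cA_{T_1}$ the largest radius is $r_0=2/\sqrt3-1$, the others are less than $0.0628$, and $\sum r^2=\sqrt3/\pi-\frac12<0.05133$. Hence $r_0^4\le\sum r^4\le0.000681$.

Since $\phi$ decreases on $[1.155,\infty)$, we first shrink every disk of radius greater than $1.155$ to this radius. A disk $D_i=B(c_i,\rho_i)$ is \emph{large} if $\rho_i\ge1/2$, and \emph{small} otherwise. We write $u_i=\rho_i-1$.

\subsection{A decomposition into tiles}

For a large disk, set
\[
\hat D_i=B(c_i,\hat\rho_i),\qquad\hat\rho_i^{\,2}=\rho_i^2+\tfrac23\rho_i-\tfrac13=\tfrac43\rho_i^2-\tfrac13u_i^2 .
\]
Then $0\le\hat\rho_i-\rho_i\le\min(r_0\rho_i,0.176)$. A point $z$ lies in $\hat D_i$ exactly when $D_i$ is seen from $(z,1/\sqrt3)\in\HH$ with angular radius greater than $\pi/3$. Hence \emph{no point belongs to three of the disks $\hat D_i$}.

Join $c_1$ and $c_2$ by an edge when $\hat D_1\cap\hat D_2\ne\emptyset$. Each intersection point of the two circles forms with $c_1,c_2$ a triangle, which we call a \emph{wing}. We denote by $H$ its height over the edge, by $\alpha_1,\alpha_2$ its angles at $c_1,c_2$, and we set
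\[
\alpha=\alpha_1+\alpha_2,\qquad g=|c_1-c_2|-\rho_1-\rho_2\ge0,\qquad N=u_1^2+u_2^2 .
\]
The law of cosines and $\hat\rho_i^{\,2}\le\frac43\rho_i^2$ give
\[
\cos\alpha\ge\frac12+\frac{u_1u_2}{4\rho_1\rho_2}+\frac34\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big)g .
\]
By concavity of the cosine on $[0,\pi/2]$,
\begin{equation}\label{e:angle}
\tfrac\pi3-\alpha\ge1.49\,g-0.29\,N,\qquad\alpha\le62.3^\circ .
\end{equation}
Cut the disks $\hat D_i$ along their common chords. Since there are no triple intersections, their union is tiled by the wings and by circular sectors of the $\hat D_i$, which we call \emph{free sectors}. In particular the edges form a plane graph, with one wing on each side of each edge.

We distribute the value $2\sqrt3\,\phi(\rho_i)$ of a large disk at the rate $\frac{\sqrt3}\pi\phi(\rho_i)$ per radian around $c_i$. The next lemma allows $\Phi$ in place of $\phi$.

\begin{lemma}\label{l:tile}
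For $\frac12\le\rho\le1.155$ we have $\frac12\hat\rho^{\,2}-\frac{\sqrt3}\pi\Phi(\rho)\ge0.1153\,\rho^2$. Every wing $\kappa$ satisfies
\[
|\kappa|-\frac{\sqrt3}\pi\sum_{i=1,2}\alpha_i\Phi(\rho_i)\ge H\Big(\frac g2+1.6\sum_{i=1,2}\min(1,\rho_i)^3u_i^2\Big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\Phi(\rho)=\rho^2(1-(1+\rho)^2u^2)$. The same identity and $\sqrt{1-x}\ge1-0.54x$ on $[0,\frac14]$ give
\[
\Phi(\rho)/\hat\rho\le\tfrac{\sqrt3}2\big(\rho-m(\rho)u^2\big),\qquad m(\rho)=\rho(1+\rho)^2-0.135/\rho .
\]
Write $\alpha_i=HJ(\alpha_i)/\hat\rho_i$, where $J(t)=t/\sin t\ge1$. By the law of tangents,
\[
\tan\frac{|\alpha_1-\alpha_2|}2=\frac{|\hat\rho_1-\hat\rho_2|}{\hat\rho_1+\hat\rho_2}\tan\frac\alpha2 .
\]
So $\alpha_i\le46.6^\circ$, and on this range $J\le1.12$ and $J''\le0.6$. The quotient $|a-b|/(a+b)$ is a metric on $(0,\infty)$. Comparing each $\hat\rho_i$ with $2/\sqrt3$ bounds the quotient above by $0.8(|u_1|+|u_2|)$, so $(\alpha_1-\alpha_2)^2/4\le0.47N$. With \eqref{e:angle} and $J'(\alpha/2)\le0.2$, Taylor's formula gives
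\[
\tfrac12\big(J(\alpha_1)+J(\alpha_2)\big)\le\tfrac\pi3+0.171\,N .
\]
The larger disk has the smaller angle. Hence $\sum\rho_iJ(\alpha_i)\le(\rho_1+\rho_2)(\frac\pi3+0.171N)$, and
\[
\frac{\sqrt3}\pi\sum\alpha_i\Phi(\rho_i)\le H\Big(\frac{\rho_1+\rho_2}2-\sum\Big(\frac3{2\pi}m(\rho_i)-0.19\Big)u_i^2\Big).
\]
We conclude with $|\kappa|=\frac H2(\rho_1+\rho_2+g)$ and $\frac3{2\pi}m(\rho)-0.19\ge1.6\min(1,\rho)^3$.
\end{proof}

A wing is \emph{good} if $g\le0.04$ and $\rho_1,\rho_2\in[0.85,1.12]$. A \emph{good triangle} is a bounded triangular face of the graph whose three wings are good. Tiles do not cross edges, so such a triangle contains the tiles lying in its three angles and overlaps no other tile.

\subsection{Good triangles}

Let $\tau$ be a good triangle, with radii $\rho_i$, angles $\beta_i$ and gaps $g_{ij}$. Set $G=\sum g_{ij}$ and $M=\sum u_i^2$. The disks with the same centers and radii $\rho_i'=\rho_i+\frac12(g_{ij}+g_{ik}-g_{jk})$ are mutually tangent, and
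\[
\rho_i'\le\rho_i+\eta\le1.16,\qquad\eta:=\min(G/2,\,0.04).
\]
Shrink each small disk contained in $\tau$ to the radius $r'=(r-\eta)_+$. This gives a packing of the interstice of the tangent triple. Let $\delta_4(\tau)$ be its deficit.

\begin{lemma}\label{l:good}
With the second sum taken over all small disks meeting $\tau$,
\[
|\tau|-\frac{\sqrt3}\pi\sum_i\beta_i\phi(\rho_i)-2\sqrt3\sum\phi(r)\ge0.05\,G+0.7\,M+2\,\delta_4(\tau).
\]
\end{lemma}

\begin{proof}
{\it Step 1.} In a good wing, $\hat\rho_i\cos\alpha_i\le\rho_i+g/2$ for one $i$, so $H\ge0.44$. By \eqref{e:angle}, the free sectors in $\tau$ have total angle at least $1.49G-0.58M$. Lemma \ref{l:tile} gives
\begin{equation}\label{e:goodarea}
|\tau|-\frac{\sqrt3}\pi\sum\beta_i\Phi(\rho_i)\ge0.44\Big(\frac G2+1.96M\Big)+0.083(1.49G-0.58M)\ge0.34G+0.8M .
\end{equation}

{\it Step 2.} Theorem \ref{th:apo} and $2/\zeta_4-1.16^2>0.6$ give $\sum\phi(r')\le V(\rho')-0.6\,\delta_4(\tau)$. By \eqref{e:desc}, Apollonian radii increase with the three boundary radii. Hence $r'\le0.1795$, $r\le0.2195$ and $\sum r'^2\le0.0691$. Comparing areas in $\tau$, we get $\sum r^2\le0.0691+\frac12(1.16^2-1.12^2)=0.1147$. Therefore
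\[
\sum\big(\phi(r)-\phi(r')\big)\le2\eta\sum(r+r')(r^2+r'^2)\le0.0734\,G .
\]
Also $V(\rho')\le(1+\eta/0.85)^4V(\rho)\le V(\rho)+0.0055\,G$.

A disk which meets a side of $\tau$ does so in its gap, of length $g$. Stewart's identity then gives $(\rho_i+r)^2\le r^2+(\rho_i+g)^2$ for one end $c_i$ of this side, so $r\le1.03g$. All these disks lie in a disk of radius $2.56g$. They contribute at most $14g^4\le0.001g$. Altogether,
\[
\sum\phi(r)\le V(\rho_1,\rho_2,\rho_3)+0.08\,G-0.6\,\delta_4(\tau).
\]

{\it Step 3.} By \eqref{e:desc} and induction, the logarithm of each Apollonian curvature is convex in $(\log k_1,\log k_2,\log k_3)$. So each Apollonian radius is at most $r^0\prod\rho_i^{m_i}$. Here $r^0$ is its value for the unit triple and the $m_i\ge0$, of sum $1$, are its logarithmic derivatives there. The function $t\mapsto\phi(e^t)$ is convex and increasing for $e^t\le\frac12$. Summing over $\cA_{T_1}$ and using its symmetry, we get $V(\rho_1,\rho_2,\rho_3)\le\frac13\sum a(\rho_i)$.

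The sides of $\tau$ lie in $[1.7,2.28]$, so the law of tangents gives $|\beta_i-\frac\pi3|\le G+\sum|u_j|$. Also $|a(\rho_i)-a(1)|\le0.0077|u_i|$. Since $\sum(\beta_i-\frac\pi3)=0$, we obtain
\[
2\sqrt3\sum\phi(r)\le\frac{\sqrt3}\pi\sum2\beta_i\,a(\rho_i)+0.29\,G+0.03\,M-2\,\delta_4(\tau).
\]
Together with \eqref{e:goodarea}, this is the claim.
\end{proof}

\subsection{The other tiles}

Let $t(z)$ be the distance from $z$ to the union of the large disks. Set $\chi=13.3\,t^2$ where $t\le0.176$, and $\chi=0.99$ elsewhere. Every small disk $D=B(c,r)$ satisfies
\begin{equation}\label{e:chi}
\int_D\chi\ge2\sqrt3\,\Phi(r)\ge2\sqrt3\,\phi(r).
\end{equation}
Indeed, $t(z)\ge r-|z-c|$ on $D$. So the integral is at least $13.3\pi r^4/6$ for $r\le0.272$, and at least $3.11(r-0.176)^2+0.1518r-0.0201$ for $0.272\le r\le\frac12$. Both bounds exceed $2\sqrt3(2r^4-r^6)$.

On a sector of $\hat D_i$, the integral of $\chi$ per radian is at most $13.3(r_0^3/3+r_0^4/4)\rho_i^4\le0.0184\rho_i^4$. By Lemma \ref{l:tile}, a free sector $\Sigma$ of angle $\beta$ satisfies
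\begin{equation}\label{e:sector}
|\Sigma|-\frac{\sqrt3}\pi\beta\,\phi(\rho_i)-\int_\Sigma\chi\ge0.0276\,\beta .
\end{equation}
Most of this surplus will be transferred to the wings.

\begin{lemma}\label{l:bad}
For a wing $\kappa$, set
\[
b(\kappa)=|\kappa|-\frac{\sqrt3}\pi\sum\alpha_i\phi(\rho_i)-\int_\kappa\chi+0.027\Big(\frac\pi3-\alpha\Big).
\]
Then $b(\kappa)\ge-0.0023$. If $\kappa$ is not good, then $b(\kappa)\ge0.0047$.
\end{lemma}

\begin{proof}
{\it Step 1.} The altitude splits $\kappa$ into two right triangles, with bases $x_i=\hat\rho_i\cos\alpha_i$. Set $y_i=(x_i-\rho_i)_+\le r_0\rho_i$. Both $x_i$ increase with $g$, their sum is $\rho_1+\rho_2+g$, and $x_1-\rho_1=\frac{\rho_1-\rho_2}{3(\rho_1+\rho_2)}$ when $g=0$. Hence
\[
y_1+y_2\le g+\sum\frac{|u_i|}{3(1+\rho_i)} .
\]
On the ray from $c_i$ at angle $\vartheta\le\alpha_i$, within its right triangle, we have $t\le y_i+(r_0\rho_i-y_i)\vartheta^2/\alpha_i^2$, because $1/\cos\vartheta$ is convex in $\vartheta^2$. The mean of the cube of this bound is convex in $y_i$. So the integral of $\chi$ over this right triangle is at most
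\[
0.0184\,\rho_i^4\,\alpha_i\Big(\frac17+\frac67\,\frac{y_i}{r_0\rho_i}\Big).
\]
On the other hand, $\frac{\sqrt3}\pi(\Phi-\phi)(\rho)\ge\frac{2\sqrt3}\pi\phi(r_0\rho)\ge0.00124\rho^4$. The net loss with respect to Lemma \ref{l:tile} is thus at most $\sum\alpha_i\rho_i^3(0.0014\rho_i+0.102y_i)$. Since $\alpha_i\le1.12H/\hat\rho_i$, this is at most
\[
H\Big(0.134\,g+\sum(0.0014+0.03|u_i|)\Big).
\]
Note that
\begin{equation}\label{e:H}
\min_i\hat\rho_i\,\sin(\alpha/2)\le H\le\max_i\hat\rho_i\,\sin(\alpha/2)\le0.69 .
\end{equation}
If $\alpha>\pi/3$, then $H\ge\frac14$, and \eqref{e:angle} gives $0.027(\alpha-\frac\pi3)\le0.032HN$. Consequently
\[
b(\kappa)\ge H\Lambda+0.027\big(\tfrac\pi3-\alpha\big)_+,\qquad\Lambda=0.366\,g+\psi(\rho_1)+\psi(\rho_2),
\]
\[
\psi(\rho)=\big(1.6\min(1,\rho)^3-0.032\big)(\rho-1)^2-0.03|\rho-1|-0.0014 .
\]

{\it Step 2.} On $[0.5,1.155]$ we have $\psi\ge-0.0016$, which gives the first claim. Moreover $\psi\ge0.015$ outside $[0.85,1.12]$, and $\psi\ge0.024$ on $[0.5,0.8]$.

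Assume that $\kappa$ is not good. Then $\Lambda>0$, and the claim follows if $\alpha\le50^\circ$. If $\alpha>50^\circ$, we use \eqref{e:H} in three cases.
\begin{itemize}
\item If a radius is at most $0.8$, then $H\ge0.211$ and $\Lambda\ge0.0224$.
\item Otherwise, if a radius lies outside $[0.85,1.12]$, then $H\ge0.387$ and $\Lambda\ge0.0134$.
\item Otherwise $g>0.04$, and $H\ge0.413$, $\Lambda\ge0.0114$.
\end{itemize}
In each case $H\Lambda\ge0.0047$.
\end{proof}

\subsection{Proof of Theorem \ref{th:plane}}

{\it Step 1.} Suppose that the graph has $n$ vertices and $k$ bounded triangular faces, and that $m$ wings lie in other faces. It has $(3k+m)/2$ edges. Every other bounded face has at least four sides or surrounds an isolated vertex. Euler's formula gives $n\ge k/2+m/4$. So the total angle of the free sectors is
\[
2\pi n-\sum_\kappa\alpha\ \ge\ \sum_\kappa\Big(\frac\pi3-\alpha\Big)+\frac\pi6\,m .
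\]
A good triangle contributes equally to both sides. The inequality therefore remains true for the tiles outside good triangles.

We now add Lemma \ref{l:good} over the good triangles, and \eqref{e:sector} and Lemma \ref{l:bad} over the other tiles. The small disks which meet no good triangle are estimated by \eqref{e:chi}. After the transfer of $0.027$ per radian from the free sectors, the remaining surplus is at least
\begin{itemize}
\item $0.0006$ per radian for a free sector,
\item $0.0047-2\cdot0.0023$ for a triangular face which is not good,
\item $0.027\pi/6-0.0023$ for each of the other $m$ wings,
\item $0.01$ per unit area on the rest of $U$.
\end{itemize}
Hence there is an absolute constant $c>0$ such that
\begin{equation}\label{e:stab}
|U|-2\sqrt3\sum_\cP\phi(r)\ge c\,\Big|U\setminus\bigcup_{\tau\ {\rm good}}\tau\Big|+c\sum_{\tau\ {\rm good}}\big(G+M+\delta_4\big)(\tau).
\end{equation}
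This proves i).

{\it Step 2.} In ii), the right side of \eqref{e:stab} is $o(|U|)$. An edge which bounds exactly one good triangle carries on its other side a wing of area at least $0.37$. So there are $o(|U|)$ such edges. Fix $R'>R$. For $z\in U$ outside a set of measure $o(|U|)$, the disk $B(z,R')$ is therefore covered by good triangles with $G+M+\delta_4=o(1)$.

Along any sequence of such points, after translation and extraction, these triangles converge to a piece of the equilateral tiling of side $2$, with unit disks at the vertices. In each triangle the small disks converge to a packing of an interstice. The sums $\sum r^4$ pass to the limit, since the disks with $r\le\eps$ contribute $O(\eps^2)$. By Theorem \ref{th:apo} each limit packing is Apollonian. This leaves no room for any other disk, in particular for one that was shrunk at the beginning. So $w_\cP(z+\cdot)$ converges uniformly on $B(0,R)$ to some $w_\cH\circ I$, and ii) follows.\qed

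\section{Application to optimal convex shapes}

\subsection{From convex bodies to packings}

A solid cap of $B$ of angular radius $\varrho\le\pi/2$ has height $t=1-\cos\varrho$ and volume $\pi t^2(1-t/3)$. The integral of $1/|x|$ over it is $\pi t^2$. This is also the area lost by cutting it off. The next lemma shows that overlapping caps lose more.

\begin{lemma}\label{l:cut}
Let $K=\overline B\cap\bigcap_{i\le m}\{x\cdot e_i\le\cos\varrho_i\}$ have nonempty interior, where $|e_i|=1$ and $\frac\pi2\ge\varrho_1\ge\dots\ge\varrho_m>0$. Make the cuts in this order, and let $C_i$ be the piece removed by the $i$-th cut. There are numbers $d_i\ge0$ with the following properties.
\begin{itemize}
\item[i)] $\displaystyle P(K)=4\pi-\int_{B\setminus K}\frac{dx}{|x|}-\sum_id_i$.
\item[ii)] Let $\varrho_1\le\frac14$ and $0<\eta<1$. If ${\rm dist}_{\S^2}(e_i,e_j)<\varrho_j+(1-\eta)\varrho_i$ for some $j<i$, then $|C_i|\le c_\eta\,d_i$, where $c_\eta$ depends only on $\eta$.
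\end{itemize}
\end{lemma}

\begin{proof}
i) Take $e_i$ as the third basis vector and write $x=(x',x_3)$. The horizontal field $X=x'/(|x|+x_3)$ has divergence $1/|x|$. Let $\Sigma$ be the boundary of $C_i$ without its base, and $\nu$ its outer normal. The $i$-th cut decreases the area by
\[
\int_\Sigma(1-\nu_3)=\int_{C_i}\frac{dx}{|x|}+d_i,\qquad d_i:=\int_\Sigma(1-\nu_3-X\cdot\nu).
\]
The last integrand vanishes on the sphere. On the plane of an earlier cut we have $x\cdot\nu=\cos\varrho_j\le\cos\varrho_i=x_3-u$, where $u\ge0$ is the height above the base. Hence, on that plane,
\[
1-\nu_3-X\cdot\nu\ge\frac{|x|(1-\nu_3)+u}{|x|+x_3}\ge\frac12(1-\nu_3+u)\ge0 .
\]

ii) Now $\Sigma$ is the graph of a concave function $u$ with $|\nabla u|\le1$. We extend $u$ by $0$ to the base of the full cap, whose height function we denote by $u_0\ge u$. The previous inequality gives
\[
d_i\ge\frac15\int_{\{u<u_0\}}\big(|\nabla u|^2+u\big).
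\]
It remains to bound $\int_{\{u=u_0\}}u$ by a multiple of the same integral. We divide horizontal lengths by $\varrho_i$ and heights by $\varrho_i^2$, which multiplies both integrals by the same factor. Below, $C$ depends only on $\eta$.

By assumption, the spherical caps $i$ and $j$ contain a common cap of radius $\eta\varrho_i/2$. So $u<u_0$ on some disk $B(z,\eta/3)$, and $u_0(z)\ge1/C$. On a ray from $z$, let $r_1\ge\eta/3$ be the first distance at which $u=u_0$, and let $a$ be this common value. Then
\[
\int_{r>r_1}u_0\,r\,dr\le Ca^2 .
\]
This is clear if $a\ge u_0(z)/2$. Otherwise, by concavity, the slope of $u_0$ beyond $r_1$ is at most $-u_0(z)/2$. On the other hand, the one-dimensional Sobolev inequality and $u\le1$ give
\[
a^2\le C\int_{r_1-\eta/6}^{r_1}\big(|\nabla u|^2+u\big)\,r\,dr .
\]
Integration over the directions of the rays concludes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{th:shape} and Corollary \ref{c:lambda}}

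\begin{proof}[Proof of Theorem \ref{th:shape}]
We use partitions of $\S^2$ into patches with piecewise smooth boundaries, whose diameters tend to $0$ sufficiently slowly as $v\to0$. Near each patch, a stereographic projection maps caps to disks and distorts lengths by a factor $1+o(1)$.

{\it Step 1: lower bound.} In each patch, pull back those disks of $(1+o(1))\ell\,\cH$ which fit in it, and cut off the corresponding disjoint caps. There are $(1+o(1))\,4\pi/(2\sqrt3\,\ell^2)$ period cells. So the removed volume is
\[
(1+o(1))\,\frac{4\pi}{2\sqrt3\,\ell^2}\cdot\frac\pi4\zeta_4\ell^4=(1+o(1))\,v .
\]
We make it slightly larger than $v$, and then shrink the caps by a factor $1-o(1)$ so that it equals $v$. The body $K$ so obtained satisfies
\[
4\pi-v-P(K)=\sum\frac\pi3t_i^3=(1+o(1))\,\frac{4\pi}{2\sqrt3\,\ell^2}\,\Gamma=(1+o(1))\,\gamma v^2,
\qquad\Gamma:=\frac{\pi\zeta_6\ell^6}{24}.
\]

{\it Step 2: upper bound.} Let $K$ be admissible. Approximating it from outside, with errors $O(v^3)$ in area and volume, we may assume that it has the form of Lemma \ref{l:cut}. Each cap has volume at most $v$, so $\varrho_1\to0$. Let $\eta\to0$ so slowly that $c_\eta v\to0$.

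We discard the indices to which ii) of Lemma \ref{l:cut} applies, and we shrink the remaining caps to the radii $\tilde\varrho_i=(1-\eta)\varrho_i$. These caps are pairwise disjoint and lie outside $K$. Set $d=\sum d_i$, summed over all indices. Lemma \ref{l:cut} gives
\begin{equation}\label{e:two}
v\le(1+o(1))\sum\frac\pi4\tilde\varrho_i^{\,4}+c_\eta d,\qquad
4\pi-v-P(K)\ge(1-o(1))\sum\frac\pi{24}\tilde\varrho_i^{\,6}+d .
\end{equation}
We multiply the first inequality by $2\gamma v$ and subtract the second. Note that
\[
2\gamma v\cdot\frac\pi4\varrho^4-\frac\pi{24}\varrho^6=\Gamma\,\phi(\varrho/\ell).
\]
Assign each cap to the patch containing its center. Project the patches, place their images far apart in one plane, and divide lengths by $\ell'=(1+o(1))\ell$. This gives a packing $\cP$. Suitable neighborhoods of the images form an admissible set $U$ with $|U|=(4\pi+o(1))\ell^{-2}$. All the factors $1+o(1)$ are uniform in $i$, so they can be absorbed in the choice of $\ell'$ and of some $\Gamma'=(1+o(1))\Gamma$. By Theorem \ref{th:plane},
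\begin{equation}\label{e:final}
P(K)-4\pi+v+2\gamma v^2+\frac d2\le\Gamma'\sum_\cP\phi(r)\le\frac{\Gamma'|U|}{2\sqrt3}=(1+o(1))\,\gamma v^2 .
\end{equation}
Together with Step 1, this proves i).

{\it Step 3: convergence.} For $K=K_v$, \eqref{e:final} shows that $d=o(v^2)$ and that ii) of Theorem \ref{th:plane} applies to $(\cP,U)$. By \eqref{e:two}, the part of $B\setminus K_v$ outside the retained caps has volume $o(v)$. In a cap of radius $\varrho$, at angular distance $\vartheta$ from its center, the radial depth is
\[
1-\frac{\cos\varrho}{\cos\vartheta}=\frac12(\varrho^2-\vartheta^2)+O(\varrho^4).
\]
Since $\sum\tilde\varrho_i^{\,4}=O(v)$ and $v$ is of order $\ell^2$, the function $\ell^{-2}(1-r_{K_v})$ differs from the pull-back of $w_\cP$ by $o(1)$ in $L^1(\S^2)$. For $\theta$ outside a set of measure $o(1)$, the map $z\mapsto\exp_\theta(\ell z)$ sends $B(0,R)$ into a single patch. Its composition with the rescaled projection is $C^1$-close to an isometry. As $w_\cH$ is Lipschitz, ii) follows.
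\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lambda}]
If $0\notin K$, we translate $K$ so that its point nearest to $0$ moves to $0$. The translate remains in $\overline B$. By approximation, i) of Lemma \ref{l:cut} then gives, with $v=|B\setminus K|$,
\[
4\pi-v-P(K)\ge\int_{B\setminus K}\Big(\frac1{|x|}-1\Big)dx\ge c\,v^2
\]
for an absolute constant $c>0$, because the integral is smallest on an outer shell of volume $v$. Hence
\[
\big(\lambda|K|-P(K)\big)-\big(\lambda|B|-P(B)\big)\ge c\,v^2-(\lambda-1)v .
\]
For $\lambda\le1$ the ball is therefore the only minimizer. For $\lambda>1$, i) of Theorem \ref{th:shape} shows that it is not a minimizer, and every better competitor has $v\le(\lambda-1)/c$. For $\lambda$ close to $1$, existence follows from Blaschke's selection theorem. A minimizer solves \eqref{e:Pv} for its own value of $v$, and this value minimizes $(\gamma+o(1))v^2-(\lambda-1)v$. Thus $v\sim(\lambda-1)/(2\gamma)$.
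\end{proof}

\end{document}
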